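# An unbounded advantage of nonlinear over linear coherent quantum filters of any order in output field tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean square optimal coherent quantum filtering problem in which the drift of the filter's entire output field has to track linear combinations of the variables of a linear plant. We give a one-mode plant with a small damping parameter $\gamma$ for which no mean square bounded linear filter, of any order and even time-varying, improves on a filter decoupled from the plant. The resulting cost has order $1/\gamma$. A one-mode nonlinear filter with finite-rank energy operators has cost at most $100$, and $1/\gamma$ is the exact order of the ratio of the two optima. When the filter mode is weakly damped and starts in vacuum, the linear optimum is nevertheless a local minimum along every perturbation involving finitely many levels. We also determine how many unpenalized auxiliary channels stable time-invariant linear filters need in order to keep their error bounded.

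## I. INTRODUCTION

In coherent quantum filtering (CQF), a quantum plant drives a second open quantum system, the filter, through a boson field. No measurement is made. The filter is designed so that the drift of its output approximates prescribed plant variables in the mean square sense. For linear plants and linear filters, optimality conditions were obtained by Vladimirov and Petersen [4].

Such conditions do not say whether a nonlinear filter can do better. With this question in view, Vladimirov [1], [3] introduced the transverse Hamiltonian, which gives the derivative of the cost along general perturbations of the Hamiltonian and coupling operators. He applied it in [2], for a cost on the filter's internal variables, to show that a filter which is stationary among linear ones is also stationary under variations along Weyl operators. This property is called *local sufficiency* of linear filters.

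We show that, in the CQF problem of [1, Section VIII], local sufficiency cannot be improved to global sufficiency, even up to a constant factor. The example is a one-mode plant with damping parameter $0<\gamma\le 1/4$, and every output of the filter enters the cost. It has three properties.

1. The optimum over mean square bounded linear filters of all orders, including time-varying ones, is known exactly and has order $1/\gamma$ (Theorem 1).
2. For a damped filter mode started in vacuum, this optimum is a local minimum along every finite-level perturbation of the energy operators (Theorem 2).
3. If the filter damping is weak or absent, there is a finite-level nonlinear filter with cost at most $100$ (Theorem 3). No filter has cost below a fixed positive constant (Theorem 4).

Thus perturbation analysis in these directions, to any order, detects no improvement, although almost all of the linear cost can be removed. To our knowledge, an unbounded separation from linear coherent filters of all orders has not been obtained before for this problem.

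Optimality of trivial linear controllers was proved by Petersen [5] for passive systems. The output of a passive plant carries no information about its variables [6]. In our example the information is present, but a linear filter cannot use it profitably. The obstruction is related to the idler of a linear amplifier [7] and to the Manley–Rowe relations. The nonlinear construction borrows the ideas of implementing measurement and feedback autonomously [8], [9] and of secular averaging [10]. The best known classical separation of this kind, which has a different cause, is Witsenhausen's counterexample [11].

Sections II and III fix the notation and the example. Section IV solves the linear problem. Section V describes finite-level filters, and Section VI proves local minimality. Section VII constructs the nonlinear filter. Section VIII treats unpenalized auxiliary outputs, and Section IX concludes.

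## II. NOTATION

We follow the conventions of [1]. Put
$$
\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad J_\mu:=\mathbf J\otimes I_{\mu/2},\qquad J:=J_4,\qquad \Omega:=I_4+iJ,\qquad R:=I_2\otimes\mathbf J .
$$
For a vector $\zeta$ of self-adjoint operators, $|\zeta|^2:=\zeta^{\rm T}\zeta$. The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$.

The expectation $\mathbf E$ is taken with the input fields in vacuum. Initially, the plant variables have finite moments of all orders, and the filter variables have finite second moments.

We write $\langle V\rangle$ for the limit of $\frac1t\int_0^t\mathbf EV(s)\,ds$ along a sequence $t\to\infty$ on which the averages in question converge. Our estimates hold for every such sequence. They therefore bound the upper and lower Cesàro limits, and also $\lim_{t\to\infty}\mathbf EV(t)$ when it exists.

## III. THE FILTERING PROBLEM BEING CONSIDERED

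The plant has variables $X=(X_1,X_2)^{\rm T}$ with $[X_1,X_2]=i$, and zero Hamiltonian. It is coupled to a four-dimensional quantum Wiener process $W$, with Ito matrix $\Omega$, through
$$
L=NX,\qquad N:=\begin{bmatrix}I_2\\ \gamma\mathbf J\end{bmatrix},\qquad 0<\gamma\le\tfrac14 .
$$
Its variables and output satisfy
$$
dX=-2\gamma X\,dt+B\,dW,\qquad dY=CX\,dt+dW,\qquad B=\begin{bmatrix}\mathbf J&\gamma I_2\end{bmatrix},\qquad C=2\begin{bmatrix}\gamma\mathbf J\\-I_2\end{bmatrix}. \tag{1}
$$
Whatever the filter, the moments of $X$ converge to those of the centred Gaussian state with real covariance $vI_2$, where $v:=(1+\gamma^2)/(4\gamma)$.

The filter has variables $\xi$ with $[\xi,\xi^{\rm T}]=2i\Lambda$ and $\det\Lambda\ne0$. It has a Hamiltonian $\Gamma$, a vector $\Phi$ of operators of coupling to $Y$, and a vector $\Psi$ of operators of coupling to an auxiliary field $\omega$ of even dimension $\mu\ge0$. By [12], the cascade has energy operators and output
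$$
\mathbf H=\Gamma+\Phi^{\rm T}JL,\qquad \mathbf L=\begin{bmatrix}L+\Phi\\ \Psi\end{bmatrix},\qquad d\eta=2\mathcal J\mathbf L\,dt+d\mathcal W, \tag{2}
$$
where $\mathcal W:=(W^{\rm T},\omega^{\rm T})^{\rm T}$ and $\mathcal J:=\operatorname{diag}(J,J_\mu)$.

Fix $0<\lambda<1/2$ and define
$$
D:=\begin{bmatrix}\gamma I_2\\ \mathbf J\end{bmatrix},\qquad S:=N+\lambda D,\qquad E:=SX-(L+\Phi)=\lambda DX-\Phi .
$$
The cost is
$$
\mathcal Z:=\langle Z\rangle,\qquad Z:=\tfrac12\big(|E|^2+|\Psi|^2\big). \tag{3}
$$
It is minimized over $\Gamma$ and $\Phi$, with $\Psi$ fixed. This is the CQF problem of [1] with output weight $T=I_{4+\mu}$ and with $S$ padded by $\mu$ zero rows. For $\mu=0$, the cost consists of the tracking error alone.

When $\Phi=0$, the tracking error contributes
$$
\mathcal Z_*:=\tfrac12\lambda^2\langle|DX|^2\rangle=\frac{\lambda^2(1+\gamma^2)^2}{4\gamma}. \tag{4}
$$

## IV. EXACT OPTIMUM OVER LINEAR FILTERS

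A linear filter has $\Gamma=\frac12\xi^{\rm T}r\xi$, $\Phi=N_1\xi$ and $\Psi=N_2\xi$, with real matrices and $r=r^{\rm T}$. We allow $r$ and $N_1$ to be bounded piecewise continuous functions of time. We require $\sup_t\mathbf E|\xi(t)|^2<\infty$, which holds for every time-invariant filter with a Hurwitz dynamics matrix.

The number $\kappa:=|\operatorname{Tr}(J_\mu N_2\Lambda N_2^{\rm T})|$ depends only on the commutators of $\Psi$. It vanishes for $\mu=0$.

**Theorem 1.** *For every such linear filter, of any order and with any $\mu$,*
$$
\mathcal Z\ \ge\ \mathcal Z_*+\frac\kappa2+\Big(\frac12-\lambda\Big)\langle|\Phi|^2\rangle . \tag{5}
$$

*Proof.* Let $\mathcal N:=[N_1^{\rm T}\ N_2^{\rm T}]^{\rm T}$. The filter satisfies
$$
d\xi=(\alpha\xi+4\Lambda N_1^{\rm T}JNX)\,dt+\beta\,d\mathcal W,\qquad \alpha:=2\Lambda(r+\mathcal N^{\rm T}\mathcal J\mathcal N),\qquad \beta:=2\Lambda\mathcal N^{\rm T}.
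$$
Let $g_1(t,s)=e^{-2\gamma(t-s)}[B\ \ 0]$ and $g_2(t,s)$ be the kernels with which $d\mathcal W(s)$ enters $X(t)$ and $\xi(t)$. Put $\mathcal R:=\operatorname{diag}(R,\pm J_\mu)$, choosing the sign so that $\operatorname{Tr}(\pm J_\mu N_2\Lambda N_2^{\rm T})=\kappa$. Define
$$
P_{jk}(t):=\int_0^tg_j(t,s)\,\mathcal R\,g_k(t,s)^{\rm T}ds .
$$
The matrix $P_{22}$ is antisymmetric. It is bounded in $t$, since its norm is at most $\mathbf E|\xi|^2$. It satisfies
$$
\dot P_{22}=\alpha P_{22}+P_{22}\alpha^{\rm T}+\Upsilon-\Upsilon^{\rm T}+\beta\mathcal R\beta^{\rm T},\qquad \Upsilon:=4\Lambda N_1^{\rm T}JNP_{12}.
$$
Multiply by $\Lambda^{-1}$ and take the trace. The Hamiltonian drops out because $\operatorname{Tr}(rP_{22})=0$, leaving
$$
\frac14\frac d{dt}\operatorname{Tr}(\Lambda^{-1}P_{22})
=2\operatorname{Tr}(N_1^{\rm T}JNP_{12})+\operatorname{Tr}(\mathcal J\mathcal NP_{22}\mathcal N^{\rm T})-\operatorname{Tr}(RN_1\Lambda N_1^{\rm T})-\kappa . \tag{6}
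$$

We estimate the three traces on the right. The plant satisfies $BR=\mathbf JB$ and $JN\mathbf J=-D$. Hence
$$
P_{12}=\mathbf J\int_0^tg_1g_2^{\rm T}ds=\mathbf J\,\mathbf E(X\xi^{\rm T})+O(e^{-2\gamma t}),
$$
and the first trace equals $-\mathbf E(\Phi^{\rm T}DX)+o(1)$.

Since $\mathcal J$ and $\mathcal R$ are orthogonal, the second trace is at most
$$
\int_0^t\|\mathcal Ng_2\|_{\rm F}^2\,ds\le\mathbf E\big(|\Phi|^2+|\Psi|^2\big).
$$

The matrix $\mathbf E(\Phi\Phi^{\rm T})$ is positive semidefinite, with imaginary part $N_1\Lambda N_1^{\rm T}$. Pairing it with $I\pm iR\succeq0$ bounds the modulus of the third trace by $\mathbf E|\Phi|^2$. The same argument gives $\kappa\le\mathbf E|\Psi|^2$.

The left-hand side of (6) has zero time average, so
$$
\langle\Phi^{\rm T}DX\rangle\le\langle|\Phi|^2\rangle+\tfrac12\big(\langle|\Psi|^2\rangle-\kappa\big). \tag{7}
$$
Substitute this into
$$
\mathcal Z=\mathcal Z_*-\lambda\langle\Phi^{\rm T}DX\rangle+\tfrac12\langle|\Phi|^2+|\Psi|^2\rangle .
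$$
The result is (5) with the additional nonnegative term $\frac{1-\lambda}2(\langle|\Psi|^2\rangle-\kappa)$. ∎

For $\mu=0$, the optimal linear cost is therefore $\mathcal Z_*$, attained by $\Phi=0$. For a one-mode filter with $\Lambda=\mathbf J/2$ and $\Psi=\varepsilon\xi$, $\varepsilon>0$, we have $\kappa=\varepsilon^2$. The choice $(\Gamma,\Phi)=(0,0)$ then has the Hurwitz matrix $-\varepsilon^2I_2$ and attains the bound $\mathcal Z_*+\varepsilon^2/2$. Additional modes cannot improve it.

## V. FINITE-LEVEL FILTERS

Consider a one-mode filter with $\Lambda=\mathbf J/2$, annihilation operator $b:=(\xi_1+i\xi_2)/\sqrt2$, and $\Psi=\varepsilon\xi$, where $\varepsilon\ge0$. The case $\varepsilon=0$ is equivalent to $\mu=0$.

We call the filter *$d$-level* if $\Gamma$, the entries of $\Phi$, and its initial state are supported on the number states $|0\rangle,\dots,|d-1\rangle$. These energy operators have Schwartz Weyl symbols. They are thus Weyl quantization integrals [13] of the kind admitted in [1].

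The first $d$ levels are invariant under $b$ and $b^\dagger b$, so the reduced state of the filter stays on them. We may therefore regard $b$ as a $d\times d$ matrix in the generator.

A *matrix polynomial* $V(x)$ is a polynomial in $x\in\mathbb R^2$ with coefficients in $\mathbb C^{d\times d}$. We identify it with the operator obtained by substituting $X$ for $x$ in Weyl order. Put
$$
\mathcal L:=-2\gamma x^{\rm T}\nabla+\tfrac{1+\gamma^2}2\nabla^2,\qquad
\mathcal D_\ell V:=\ell^\dagger V\ell-\tfrac12(\ell^\dagger\ell V+V\ell^\dagger\ell).
$$

**Lemma 1.** *For a $d$-level filter and a matrix polynomial $V$, the number $|\langle V\rangle|$ has a bound independent of $\Gamma,\Phi,\varepsilon$. Moreover, $\langle\mathbf GV\rangle=0$, where*
$$
\mathbf GV=\mathcal LV+i[\Gamma,V]+\big(\mathcal D_{\Phi_1+i\Phi_3}+\mathcal D_{\Phi_2+i\Phi_4}+2\varepsilon^2\mathcal D_b\big)V+i\sum_{k=1}^4\big[\Phi_k,(Cx+B^{\rm T}\nabla)_kV\big]. \tag{8}
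$$

*Proof.* The cascade unitary is the product $U_{\rm f}(t)U_{\rm p}(t)$ of a Hudson–Parthasarathy evolution with bounded coefficients [14] and the evolution of the linear plant. For a scalar polynomial $f$ and a filter matrix $O$,
$$
|\mathbf E(fO)|\le\|O\|\,(\mathbf Ef^\dagger f)^{1/2}.
$$
The right-hand side converges to a limit that does not depend on the filter dynamics. This proves the first assertion.

Now apply the quantum Ito formula to $fO$. The drift of $f$ is $\mathcal Lf$, and its noise coefficients form the vector $u:=B^{\rm T}\nabla f$. The drift of $O$ consists of its Hamiltonian and dissipative terms and $2o^{\rm T}JL$, where $o:=i[\Phi,O]$ is its vector of $dW$-coefficients. The terms that couple plant and filter are therefore
$$
2o^{\rm T}J(fL)+u^{\rm T}\Omega o .
$$
The Weyl symbol of $fL$ is $fNx+\frac i2u$, so this expression equals $o^{\rm T}(Cxf+u)$. This gives (8) and $\frac d{dt}\mathbf EV=\mathbf E\,\mathbf GV$. Since $\mathbf EV$ is bounded, averaging in time completes the proof. ∎

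The next lemma is needed only to replace time averages by the ordinary limit used in [1].

**Lemma 2.** *Suppose $\varepsilon>0$, $d\ge3$ and $\langle d-1|\varphi|0\rangle\ne0$, where $\varphi:=\Phi_1+i\Phi_3$. Then the plant-filter state converges in trace norm to a limit independent of the initial state, and $\mathbf EZ(t)$ converges.*

*Proof.* The Lindblad operators of the cascade are
$$
\sqrt2\,\varepsilon b,\qquad X_1+i\gamma X_2+\varphi,\qquad X_2-i\gamma X_1+\Phi_2+i\Phi_4 .
$$
The unital algebra they generate contains $b$ and $[b,\varphi]$. The nonzero proper invariant subspaces of $b$ are $\operatorname{span}\{|0\rangle,\dots,|k\rangle\}$ with $k\le d-2$. None is invariant under $[b,\varphi]$, because
$$
\langle d-2|[b,\varphi]|0\rangle\ne0,\qquad \langle d-1|[b,\varphi]|1\rangle\ne0 .
$$
By Burnside's theorem, the algebra contains all filter matrices. Since $\gamma^2\ne1$, it then contains $X_1$ and $X_2$, and hence all matrix polynomials.

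Let $a:=(X_1+iX_2)/\sqrt2$. The evolution between quantum jumps is $\mathsf P_t=e^{tG}$, where
$$
G=-(1+\gamma^2)a^\dagger a+G_0+G_1a+G_2a^\dagger
$$
for some filter matrices $G_j$. The last three terms have relative bound zero with respect to $a^\dagger a$. Thus $\mathsf P_t$ and $\mathsf P_t^\dagger$ are analytic semigroups and, in particular, are injective.

For $c\ge0$, the vector $y=e^{(c+t/2)a^\dagger a}\mathsf P_t\psi$ satisfies, on bounded time intervals,
$$
\tfrac d{dt}\|y\|^2\le-\|ay\|^2+\text{const}\cdot\|y\|(\|ay\|+\|y\|)\le\text{const}\cdot\|y\|^2 .
$$
The resulting bound is justified by first replacing $a^\dagger a$ in the weight with $\min(a^\dagger a,k)$ and then letting $k\to\infty$. Consequently, $\mathsf P_t$ maps into, and preserves, exponentially weighted spaces. The power series of the Weyl operators converge on these spaces.

Start from a pure state $\psi$, and let $\chi$ lie in the kernel of the state at time $1$. By the quantum jump expansion, $\chi$ is orthogonal to
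$$
\mathsf P_{1-s_k}\ell_k\mathsf P_{s_k-s_{k-1}}\cdots\ell_1\mathsf P_{s_1}\psi
$$
for every sequence of Lindblad operators and almost all ordered times. The weighted estimate makes these vectors continuous in the times for $s_1>0$. Letting all times tend to $1/2$ gives
$$
\mathsf P_{1/2}^\dagger\chi\perp V\mathsf P_{1/2}\psi\qquad\text{for every matrix polynomial }V .
$$
The vectors on the right are dense, by irreducibility of the Weyl operators and because $\mathsf P_{1/2}\psi\ne0$. Hence $\chi=0$. So every state is faithful after one unit of time.

It follows that the time-one map strictly decreases the trace distance between distinct states. Indeed, it sends the positive and negative parts of their difference to operators with nonorthogonal supports.

Orbits are relatively compact in trace norm because $\mathbf Ea^\dagger a$ is bounded. Time averaging therefore gives an invariant state. The distance to it is nonincreasing along an orbit and constant along the orbit of any limit point. Every limit point must thus be this invariant state. Bounded higher moments of $X$ then give convergence of $\mathbf EZ(t)$. ∎

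## VI. LOCAL MINIMALITY UNDER NONLINEAR PERTURBATIONS

We now perturb the optimal linear filter to $(\Gamma,\Phi)=(sK,sM)$. Here $s$ is real, and $K$ and the four entries of $M$ are arbitrary Hermitian $d\times d$ matrices. Denote the cost by $\mathcal Z(s)$.

**Theorem 2.** *Let $\varepsilon>0$, and let the filter start in vacuum. For every $d,K,M$, as $s\to0$,*
$$
\mathcal Z(s)\ge\mathcal Z(0)+qs^2-O(|s|^3),\qquad
q:=\Big(\frac12-\lambda\Big)\langle0|M^{\rm T}M|0\rangle+\frac1{\varepsilon^2}\sum_{k\ge1}|\langle k|K|0\rangle|^2 .
$$
*If $q=0$, then $\mathcal Z(s)$ is constant. In either case, $s=0$ is a local minimum.*

*Proof.* If $q=0$, then $M|0\rangle=0$ and $|0\rangle$ is an eigenvector of $K$. The filter stays in vacuum and the cost does not change.

In general, write (8) as $\mathbf G_0+s\mathbf G_1+s^2\mathbf G_2$, and denote the averages by $\langle\cdot\rangle_s$. The unperturbed average $\langle V\rangle_0$ is the Gaussian mean of $\langle0|V(x)|0\rangle$. On matrix polynomials of bounded degree, $e^{t\mathbf G_0}V$ converges exponentially to $\langle V\rangle_0$. Hence
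$$
\widetilde V:=\int_0^\infty\big(e^{t\mathbf G_0}V-\langle V\rangle_0\big)dt
$$
is a matrix polynomial, and Lemma 1 gives $\langle V\rangle_s=\langle V\rangle_0+\langle(s\mathbf G_1+s^2\mathbf G_2)\widetilde V\rangle_s$. Iterating once yields
$$
\langle V\rangle_s=\langle V\rangle_0+s\langle\mathbf G_1\widetilde V\rangle_0+O(s^2). \tag{9}
$$

Let $\mathsf n:=b^\dagger b$. We have $|\Psi|^2=\varepsilon^2(2\mathsf n+1)$ and $\mathbf G_0\mathsf n=-2\varepsilon^2\mathsf n$. Using $\langle\mathbf G\mathsf n\rangle_s=0$ to eliminate $\langle\mathsf n\rangle_s$, we obtain
$$
\mathcal Z(s)-\mathcal Z(0)=s\langle O_0+x^{\rm T}O\rangle_s+\frac{s^2}2\langle M^{\rm T}M+\mathbf G_2\mathsf n\rangle_s, \tag{10}
$$
where
$$
O_0:=\tfrac i2[K,\mathsf n],\qquad O:=-\lambda D^{\rm T}M+\tfrac i2C^{\rm T}[M,\mathsf n].
$$
The first variation vanishes, since $\langle O_0+x^{\rm T}O\rangle_0=0$.

Put $m_k:=\langle k|M|0\rangle\in\mathbb C^4$ and $F:=vC+B^{\rm T}$. For $k\ge1$, the operation $V\mapsto\widetilde V$ divides $\langle k|O_0|0\rangle$ by $k\varepsilon^2$ and $\langle k|O|0\rangle$ by $2\gamma+k\varepsilon^2$. By (8) and (9), the coefficient of $s^2$ in (10) is
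$$
\frac{|m_0|^2}2+\sum_{k\ge1}\Big(\frac{|\langle k|K|0\rangle|^2}{\varepsilon^2}+q_k\Big),
$$
where
$$
q_k:=\frac{|m_k|^2}2+\frac k2m_k^*\Omega m_k+\frac{k\operatorname{Re}(m_k^*FC^{\rm T}m_k)+2\lambda\operatorname{Im}(m_k^*FD^{\rm T}m_k)}{2\gamma+k\varepsilon^2}.
$$
It remains to show that $q_k\ge(\frac12-\lambda)|m_k|^2$.

Let $\Xi:=(1-\gamma^2)\operatorname{diag}(-I_2,\gamma^{-2}I_2)$. From (1),
$$
F=-\frac{1-\gamma^2}{2\gamma}\begin{bmatrix}\gamma\mathbf J\\I_2\end{bmatrix}.
$$
The symmetric part of $FC^{\rm T}$ is $\gamma\Xi$, and the antisymmetric part of $FD^{\rm T}$ is $\frac\gamma2R\Xi$. With $t_k:=2\gamma/(2\gamma+k\varepsilon^2)\in(0,1)$, this gives
$$
q_k=\tfrac12m_k^*\big[I+\lambda iR\,\Omega+(kI-\lambda iR)(\Omega+t_k\Xi)\big]m_k .
$$
Now $0\preceq\Omega\preceq2I$ and
$$
\Omega+\Xi=\begin{bmatrix}\gamma^2&i\\-i&\gamma^{-2}\end{bmatrix}\otimes I_2\succeq0,
$$
so $\Omega+t_k\Xi\succeq0$. The matrix $iR$ is a Hermitian involution commuting with $\Omega$ and $\Xi$. The matrix in square brackets is therefore at least $(1-2\lambda)I$. ∎

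## VII. A NONLINEAR FILTER WITH BOUNDED COST

**Theorem 3.** *For $0<\gamma\le1/4$ and $0<\lambda<1/2$, there are $\varepsilon_0>0$ and time-invariant energy operators $\Gamma,\Phi$ on $d=O(\gamma^{-2})$ levels such that the resulting $d$-level filter has*
$$
\mathcal Z\le100\qquad\text{for all }0\le\varepsilon\le\varepsilon_0 .
$$
*For $0<\varepsilon\le\varepsilon_0$, the cascade is ergodic and $\mathcal Z=\lim_{t\to\infty}\mathbf EZ(t)$.*

The filter stores estimates of $X_1$ and $X_2$ in two integer counters. Each estimation error rotates a qubit, whose dissipative readout moves the counter. Further qubits shift these dissipative processes to distinct frequencies, so that they can share one of the existing fields.

*Proof.* **Step 1: construction.** Let $\bar n:=\lceil1/(4\gamma)\rceil$, so that $\frac14\le\gamma\bar n\le\frac12$. For $j=1,2$, take a counter $n_j$ with simple eigenvalues $-\bar n,\dots,\bar n$, and a qubit with Pauli matrices $\sigma^{(j)}$. Let $|\pm\rangle$ be the eigenvectors of $\sigma_x$, with projections $\Pi_\pm=(1\pm\sigma_x)/2$. Let $|\!\uparrow\rangle$ be the eigenvector of $\sigma_z$ with eigenvalue $1$.

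For each counter-qubit pair and each choice of sign, define three operators:
$$
\sqrt8\sum_n|n\pm1\rangle\langle n|\otimes|\!\uparrow\rangle\langle\pm|,\qquad
\sqrt8\,|{\pm\bar n}\rangle\langle\pm\bar n|\otimes|\!\uparrow\rangle\langle\pm|,\qquad
\sum_n\sqrt{\gamma(\bar n\mp n)}\,|n\pm1\rangle\langle n| . \tag{11}
$$
The sums run over transitions within the counter's range. The first operator reads the qubit, resets it and moves the counter. The second replaces the first when the move is blocked. The third is an Ehrenfest urn transition, which imitates the damping of the plant.

Enumerate these twelve operators as $\ell_1,\dots,\ell_{12}$. Each has $\|\ell_l\|^2\le8$. Add twelve *tag* qubits, whose $x$ and $z$ Pauli matrices are denoted by $\tau_l$ and $\tau_l^z$. Set
$$
\Gamma:=-2\sum_{j=1}^2n_j\sigma_y^{(j)}+\theta H_{\rm tag},\qquad H_{\rm tag}:=\frac12\sum_{l=1}^{12}l\,\tau_l^z,\qquad
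\Phi:=\Phi^0+\sum_{l=1}^{12}\Phi^l\tau_l,
$$
where
$$
\Phi^0:=\big(0,\ 0,\ \lambda n_2-\sigma_y^{(1)},\ -\lambda n_1-\sigma_y^{(2)}\big)^{\rm T},\qquad
\Phi^l:=(\operatorname{Re}\ell_l,\ 0,\ \operatorname{Im}\ell_l,\ 0)^{\rm T}.
$$
Here $\operatorname{Re}\ell:=(\ell+\ell^\dagger)/2$ and $\operatorname{Im}\ell:=(\ell-\ell^\dagger)/(2i)$. The parameter $\theta$ will be large.

The total dimension is $d=2^{14}(2\bar n+1)^2$. The operator $\varphi=\Phi_1+i\Phi_3$ is not scalar. We can therefore identify the space with the first $d$ oscillator levels in such a way that $\langle d-1|\varphi|0\rangle\ne0$. Lemma 2 then gives the last assertion of the theorem.

**Step 2: removal of oscillating terms.** Call a matrix polynomial *tag-free* if it acts trivially on the tags. Call it *oscillating* if it is a sum of tag-free polynomials multiplied by $\tau_l$ or by $\tau_l\tau_k$ with $l\ne k$.

These factors are sums of eigenvectors of $[H_{\rm tag},\cdot\,]$ with the nonzero eigenvalues $\pm l$ and $\pm l\pm k$. Thus any fixed oscillating polynomial has the form $U=i[H_{\rm tag},U_1]$. Lemma 1 gives
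$$
\langle U\rangle=-\theta^{-1}\big\langle\mathbf G|_{\theta=0}\,U_1\big\rangle=O(\theta^{-1}), \tag{12}
$$
uniformly for $0\le\varepsilon\le1$. In this proof the constants in $O(\cdot)$ may depend on $\gamma$ and $\lambda$.

Let $\overline{\mathbf G}$ be the generator (8) with $\Phi=\Phi^0$ and $\theta=\varepsilon=0$, plus $\sum_l\mathcal D_{\ell_l}$. For tag-free $V$, expand (8) and use $\tau_l^2=1$. The difference $\mathbf GV-\overline{\mathbf G}V-2\varepsilon^2\mathcal D_bV$ is then oscillating and independent of $\theta$ and $\varepsilon$. Therefore
$$
\langle\overline{\mathbf G}V\rangle=O(\theta^{-1}+\varepsilon^2). \tag{13}
$$

Put $e_j:=x_j-n_j$. Up to oscillating terms, $\frac12|E|^2$ equals
$$
\tfrac12\lambda^2\gamma^2|x|^2+\tfrac12\big(\lambda e_2+\sigma_y^{(1)}\big)^2+\tfrac12\big(\lambda e_1-\sigma_y^{(2)}\big)^2+\tfrac14\sum_l(\ell_l^\dagger\ell_l+\ell_l\ell_l^\dagger).
$$
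The last term is at most $48$, and the two squares contribute at most $\lambda^2(e_1^2+e_2^2)+2$. By (12),
$$
\mathcal Z\le\lambda^2\langle e_1^2+e_2^2\rangle+\lambda^2\gamma^2v+50+O(\theta^{-1}+\varepsilon^2). \tag{14}
$$

**Step 3: a Lyapunov inequality.** Fix $j$ and omit this index, so that $x$ is now one variable and $e=x-n$. Define
$$
w(e):=e^4+10e^2,\qquad V(e):=w(e)+8e^2(1-\sigma_z)-20e\sigma_x .
$$
The operator $V$ commutes with both counters and with the other qubit. All expressions below involve only one plant variable, so pointwise matrix inequalities are operator inequalities. Primes denote derivatives in $e$.

By (1), $(Cx+B^{\rm T}\nabla)_{2+j}=-2x_j+\gamma\partial_j$. The terms of $\overline{\mathbf G}V$ that come from $\Gamma$ and $\Phi^0$ are therefore
$$
\begin{aligned}
2ie[\sigma_y,V]&=32e^3\sigma_x-80e^2\sigma_z,\\
\sigma_yV\sigma_y-V&=16e^2\sigma_z+40e\sigma_x,\\
-i\gamma[\sigma_y,V']&=-32\gamma e\sigma_x+40\gamma\sigma_z .
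\end{aligned} \tag{15}
$$
Note that $\langle\uparrow\!|V|\!\uparrow\rangle=w(e)$. For $|n|<\bar n$, the first two types of operator in (11) contribute
$$
8\big(\Pi_+w(e-1)+\Pi_-w(e+1)-V\big)=-32e^3\sigma_x+64e^2\sigma_z-16e^2-32e\sigma_x+88 . \tag{16}
$$
The terms in $e^3\sigma_x$ and $e^2\sigma_z$ cancel between (15) and (16).

At $n=\bar n$, the blocked move adds $8\Pi_+(w(e)-w(e-1))$ to (16). By convexity of $w$, this is at most $8w'(\max(e,0))$. The case $n=-\bar n$ is symmetric. Since $|x|-\bar n\le y:=x^2/(4\bar n)$, the boundary correction is always at most
$$
8w'(y)=32y^3+160y . \tag{17}
$$

We have $V(e+1)-V(e-1)=2V'+8e$ and $V(e+1)+V(e-1)-2V=V''+2$. Hence the plant generator $\mathcal L$ and the third type of operator in (11) together contribute
$$
-2\gamma eV'+\Big(\frac{1+\gamma^2}2+\gamma\bar n\Big)V''+8\gamma ne+2\gamma\bar n . \tag{18}
$$
Here $-2\gamma eV'\preceq40\gamma e\sigma_x$ and $V''\preceq12e^2+52$. The coefficient of $V''$ is at most $33/32$, and $|8\gamma n|\le4$.

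Adding (15)–(18) gives
$$
\overline{\mathbf G}V\ \preceq\ -\tfrac{29}8e^2+14|e|+153+32y^3+160y\ \preceq\ -3e^2+232+32y^3+160y .
$$
Since $v/(4\bar n)\le17/64$, the Gaussian moments of $x$ give
$$
\langle32y^3+160y\rangle\le480\,(17/64)^3+160\,(17/64)<52 .
$$
By (13),
$$
\langle e_j^2\rangle\le\tfrac{284}3+O(\theta^{-1}+\varepsilon^2).
$$
Finally, $\lambda^2<1/4$ and $\lambda^2\gamma^2v<0.02$, so (14) yields $\mathcal Z\le98+O(\theta^{-1}+\varepsilon^2)$. Choose $\theta$ large and $\varepsilon_0$ small. ∎

No filter can improve the order of this cost.

**Theorem 4.** *Consider any filter, linear or not, whose cascade with the plant has a unitary evolution with output (2), and for which $\mathbf E|\Phi|^2$ is locally integrable in time. Then $\mathcal Z\ge\lambda^2/18$.*

*Proof.* Write $\|\zeta\|_2:=(\mathbf E\zeta^2)^{1/2}$, and for $t\ge1$ put
$$
\zeta(t):=X_1(t)+\frac{\eta_3(t)-\eta_3(t-1)}{2(1+\lambda\gamma)} .
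$$
Past outputs commute with current system operators, and $E_3=\lambda X_2-\Phi_3$. Hence $[\zeta(t),E_3(t)]=i\lambda$, and the uncertainty relation gives $\|\zeta\|_2\|E_3\|_2\ge\lambda/2$.

By (2), $d\eta_3=-2\big((1+\lambda\gamma)X_1-E_1\big)dt+dW_3$. Therefore
$$
\|\zeta(t)\|_2\le\int_0^1\|X_1(t)-X_1(t-u)\|_2\,du+\frac12+\int_{t-1}^t\|E_1(s)\|_2\,ds .
$$
As $t\to\infty$, the square of the first integrand tends to $2v(1-e^{-2\gamma u})\le(1+\gamma^2)u$. The first integral is thus eventually below $0.7$.

Put $\delta^2:=\langle|E|^2\rangle$. Averaging in time and applying the Cauchy–Schwarz inequality gives $\lambda/2\le\delta(1.2+\delta)$. Since $\lambda<1/2$, this forces $\delta\ge\lambda/3$. Finally, $\mathcal Z\ge\delta^2/2$. ∎

For $\mu=0$, Theorems 1, 3 and 4 give
$$
\frac{\lambda^2}{400\,\gamma}\ \le\ \frac{\inf_{\text{linear filters}}\mathcal Z}{\inf_{\text{all filters}}\mathcal Z}\ \le\ \frac{6}{\gamma}.
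$$
The lower bound also holds for $\Psi=\varepsilon\xi$ with $0<\varepsilon\le\varepsilon_0$. In that case the nonlinear filter is the point $s=1$ on one of the lines of Theorem 2. Along this line the cost has a local minimum exceeding $\lambda^2/(4\gamma)$ at $s=0$, and is at most $100$ at $s=1$.

## VIII. UNPENALIZED AUXILIARY OUTPUTS

We now remove $|\Psi|^2$ from the cost, which corresponds to $T=[I\ \ 0]$ in [1], and allow linear filters to choose $\Psi$ freely. Take $p$ independent copies of the plant. In this section, $\mathbf J,J,N,B,C,D,S$ denote the corresponding direct sums. By Theorem 3, a nonlinear filter achieves $\frac12\langle|E|^2\rangle\le100p$ without using auxiliary fields.

**Theorem 5.** *Let $\gamma\le\lambda/20$. If $\mu<2p$, then every time-invariant Hurwitz linear filter, of any order and with any linear $\Psi$ of dimension $\mu$, satisfies*
$$
\tfrac12\langle|E|^2\rangle\ge\frac{(2p-\mu)\lambda^2}{288\pi\gamma}.
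$$
*If $\mu\ge2p$, then for fixed $\lambda$ there is such a filter whose error remains bounded as $\gamma\to0$.*

*Proof.* The transfer function $\mathcal T$ from $\mathcal W$ to $\eta$ of a stable open quantum harmonic oscillator satisfies $\mathcal T^*\mathcal J\mathcal T=\mathcal J$ on the imaginary axis [15].

Fix a frequency $f$ with $|f|\le2\gamma$. For $x\in\mathbb C^{2p}$, the input amplitude $(u,0)$ with
$$
u:=\frac{if+2\gamma}{1+\gamma^2}B^{\rm T}x
$$
produces the plant amplitude $x$, and $|u|\le3\gamma|x|$. Let $e$ and $\psi$ be the resulting amplitudes of $E$ and $\Psi$. They depend linearly on $x$.

With $z:=Sx-e-\frac12Ju$, the output amplitude is $(2Jz,2J_\mu\psi)$. Hence
$$
z^*iJz+\psi^*iJ_\mu\psi=\tfrac14u^*iJu . \tag{19}
$$
The space $\{x:i\mathbf Jx=x\}$ has dimension $p$. It contains a subspace of dimension at least $p-\mu/2$ on which $\psi$ has no component in the negative eigenspace of $iJ_\mu$. For a unit vector $x$ in this subspace, (19) gives
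$$
z^*iJz\le9\gamma^2/4<\lambda/2 .
$$

On the other hand, $S^{\rm T}JS=2(1+\lambda\gamma)(\lambda+\gamma)\mathbf J$, so $(Sx)^*iJSx\ge2\lambda$. Also $|Sx|\le2$. If $|e|\le\lambda/4$, then $|z-Sx|\le\lambda/3$, and consequently
$$
z^*iJz\ge2\lambda-\tfrac43\lambda-\tfrac19\lambda^2>\lambda/2 .
$$
This is a contradiction, so $|e|>\lambda/4\ge\lambda|u|/(12\gamma)$.

The transfer function from $W$ to $E$ thus has at least $p-\mu/2$ singular values of size at least $\lambda/(12\gamma)$, throughout a frequency band of length $4\gamma$. Parseval's identity gives
$$
\tfrac12\langle|E|^2\rangle\ge\frac{4\gamma}{4\pi}\Big(p-\frac\mu2\Big)\frac{\lambda^2}{144\gamma^2},
$$
which is the stated bound.

For the converse, attach to each copy of the plant a one-mode filter with
$$
\Lambda=-\tfrac12\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\Gamma=0,\qquad\Phi=\lambda(0,0,\xi_2,-\xi_1)^{\rm T},\qquad\Psi=\sqrt{2\lambda}\,(\xi_1,-\xi_2)^{\rm T}.
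$$
The drift of $\xi$ is $2\lambda(X-\xi)$. Thus $X-\xi$ has drift $-2\lambda(X-\xi)-2\gamma X$, and its noise coefficients are bounded in $\gamma$. Since $\gamma^2v$ is bounded, so is $\langle|X-\xi|^2\rangle$. For each copy, $|E|^2=\lambda^2(\gamma^2|X|^2+|X-\xi|^2)$, which completes the proof. ∎

## IX. CONCLUSION

In the CQF problem of [1], a filter can be optimal among linear filters of all orders, be a local minimum along every finite-level direction, and still exceed the nonlinear optimum by an arbitrarily large factor. The linear restriction comes from the balance equation (6), from which the filter Hamiltonian drops out. For time-invariant linear filters, the unbounded gap disappears exactly when the number of unpenalized auxiliary quadratures reaches the number of plant variables.

These results concern a cost on the output drift. They make no claim about the cost on internal variables used in [2]. We have not optimized the constant $100$, the number of levels, or the size of the frequency parameter $\theta$.

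## REFERENCES

[1] I. G. Vladimirov, "A transverse Hamiltonian variational technique for open quantum stochastic systems and its application to coherent quantum control," arXiv:1506.04737, 2015.

[2] I. G. Vladimirov, "Weyl variations and local sufficiency of linear observers in the mean square optimal coherent quantum filtering problem," arXiv:1506.07653, 2015.

[3] I. G. Vladimirov, "A transverse Hamiltonian approach to infinitesimal perturbation analysis of quantum stochastic systems," *Entropy* 25, 1179, 2023.

[4] I. G. Vladimirov and I. R. Petersen, "Coherent quantum filtering for physically realizable linear quantum plants," arXiv:1301.3154, 2013.

[5] I. R. Petersen, "Notes on coherent feedback control for linear quantum systems," arXiv:1308.5728, 2013.

[6] S. Roy, I. R. Petersen and E. H. Huntington, "Coherent-classical estimation versus purely-classical estimation for linear quantum systems," arXiv:1403.5348, 2014.

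[7] C. M. Caves, "Quantum limits on noise in linear amplifiers," *Phys. Rev. D* 26, 1817, 1982.

[8] H. M. Wiseman and G. J. Milburn, "All-optical versus electro-optical quantum-limited feedback," *Phys. Rev. A* 49, 4110, 1994.

[9] J. Kerckhoff, H. I. Nurdin, D. S. Pavlichin and H. Mabuchi, "Designing quantum memories with embedded control: photonic circuits for autonomous quantum error correction," *Phys. Rev. Lett.* 105, 040502, 2010.

[10] E. B. Davies, "Markovian master equations," *Commun. Math. Phys.* 39, 91–110, 1974.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control* 6, 131–147, 1968.

[12] J. Gough and M. R. James, "The series product and its application to quantum feedforward and feedback networks," *IEEE Trans. Automat. Control* 54, 2530–2544, 2009.

[13] G. B. Folland, *Harmonic Analysis in Phase Space*, Princeton University Press, 1989.

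[14] R. L. Hudson and K. R. Parthasarathy, "Quantum Ito's formula and stochastic evolutions," *Commun. Math. Phys.* 93, 301–323, 1984.

[15] A. J. Shaiju and I. R. Petersen, "A frequency domain condition for the physical realizability of linear quantum systems," *IEEE Trans. Automat. Control* 57, 2033–2044, 2012.
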